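# Sharp Minimax Rates for Functional Linear Regression of Cumulative Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a contextual cumulative distribution function (CDF) that is an unknown mixture of $d$ known contextual CDFs. For $n$ adversarially chosen contexts, Zhang, Makur and Azizzadenesheli bounded the squared self-normalized error of ridge regression by $O(d\log n)$. We determine the minimax rate up to absolute constants for every $n\ge1$ and $d\ge3$. It is $d\log(en/d^2)$ when $d^2\le n$, and $\min\{n,\sqrt{n\log(ed^2/n)}\}$ otherwise. Our upper bound holds for the stronger Kolmogorov–Smirnov loss and tolerates model mismatch. For fixed and random designs, the first expression improves to $d$, with no eigenvalue condition or burn-in time. We also find the Euclidean minimax rates when the Gram matrix has smallest eigenvalue at least $\mu$ and $n\gtrsim\max\{d,\mu\}$. Fixed and adversarial designs were thought to share this rate up to logarithms, but we show that they can differ polynomially.

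## 1 Introduction

Many measures of risk are functionals of a CDF, so one accurate CDF estimate serves all of them at once. For a single distribution, the Dvoretzky–Kiefer–Wolfowitz inequality settles how well this can be done in Kolmogorov–Smirnov (KS) distance (Massart, 1990). In sequential decision making, however, each outcome has its own context, and that context may depend on earlier outcomes.

Zhang, Makur and Azizzadenesheli (2024), henceforth ZMA, addressed this situation with the model $F(x,t)=\theta_*^\top\Phi(x,t)$. Here $\Phi$ lists $d$ known contextual CDFs and $\theta_*$ is a probability vector. Writing $U_n$ for the $L^2$ Gram matrix, their Theorem 1 states that the ridge estimator satisfies

$$\|\widehat\theta_\lambda-\theta_*\|_{U_n+\lambda I}\le\sqrt{d\log(1+n/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,\|\theta_*\| \tag{1}$$

with probability at least $1-\delta$. For $d\le n$, the best $\lambda$ gives a worst-case squared error of order $d\log(en/d)$.

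**Contributions.** We replace this bound by the minimax rate

$$\Psi(n,d):=\begin{cases}d\log(en/d^2),& d^2\le n,\\[2pt] \min\{n,\sqrt{n\log(ed^2/n)}\},& d^2>n.\end{cases}$$

This reduces the squared error from $d\log d$ to $d$ at $n=d^2$, and from $n$ to $\sqrt{n\log n}$ at $n=d$. Define also

$$\psi(n,d):=\min\{d,\Psi(n,d)\},\qquad \Gamma(n,\mu,d):=\min\{\Psi(n,d),\,d\log(en/\mu)\}.$$

For each entry below, we prove upper and lower bounds that match up to absolute constants.

| Squared loss | Fixed design | Adversarial design |
|---|---|---|
| Self-normalized, or KS summed over contexts | $\psi(n,d)$ | $\Psi(n,d)$ |
| Euclidean, given $\mu_{\min}(U_n)\ge\mu$ | $\psi(\mu,d)/\mu$ | $\min\{1,\Gamma(n,\mu,d)/\mu\}$ |

The rate $\psi(n,d)$ also holds for the population KS loss under random design.

**Related works.** The model of ZMA has been extended to sparse weights under conditioning assumptions (Azizzadenesheli et al., 2024) and to infinite dictionaries under eigenvalue decay (Hu et al., 2025). For independent data, Dombry and Zaoui (2024) bound the excess continuous ranked probability score of convex aggregation by $O(\sqrt{d\log n/n})$.

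In scalar regression with non-adaptive design, $\psi(n,d)/n$ is the classical rate of convex aggregation (Tsybakov, 2003; Lecué, 2013). Expressions of the form $\Psi$ occur as regret upper bounds on $\ell^1$-balls (Gerchinovitz and Yu, 2011). We borrow Maurey's sampling argument (Pisier, 1981) from this literature, and our fixed design lower bounds follow its packing method. Our KS estimator is a weighted contextual version of the minimum distance method of Yatracos (1985).

Adaptive design is known to carry a price in scalar regression. Lai and Wei (1982) proved consistency of least squares when the smallest eigenvalue of the Gram matrix dominates the logarithm of the largest. Khamaru et al. (2021) proved a $d\log n$ minimax lower bound for Gaussian noise, an unconstrained parameter and $n\gtrsim d^3$. Lattimore (2023) showed that the bounds of Abbasi-Yadkori et al. (2011) cannot be improved in continuous time, and Hu and Simchi-Levi (2026) settled the worst-case width of kernel confidence intervals in discrete time.

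We owe to Khamaru et al. and Lattimore the idea of hiding one coordinate by feeding a running estimate of the others back into the design. Our construction implements it within the simplex, covers the high-dimensional regime, and enforces a prescribed smallest eigenvalue on every sample path.

**Outline.** Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds, Section 5 treats mismatch, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

**Notation.** Let $\Delta_d$ be the probability simplex in $\mathbb R^d$, $\mathbf 1$ the all-ones vector and $\|\cdot\|$ the Euclidean norm. Write $\|u\|_A^2=u^\top Au$, and let $\mu_{\min}(A)$ be the smallest eigenvalue of $A$. The letters $c,C$ and the symbol $\asymp$ involve positive absolute constants only.

We allow real arguments $1\le\mu\le n$ in the rates. They satisfy $1\le\psi\le\Gamma\le\Psi\le n$ and $\Gamma(n,n,d)=\psi(n,d)$. Changing the arguments by bounded factors changes each rate by a bounded factor.

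**Problem setup.** Let $d\ge2$ and let $\mathcal X$ be a Polish space. Let $\Phi=(\phi_1,\dots,\phi_d)^\top$ be measurable on $\mathcal X\times\mathbb R$, with each $\phi_i(x,\cdot)$ a CDF. Outside Section 5, we assume $F=\theta_*^\top\Phi$ for an unknown $\theta_*\in\Delta_d$. We use the two sampling schemes of ZMA.

- **Scheme I (Adversarial).** The context $x_j$ is a possibly randomized function of the past. Given the past and $x_j$, the outcome $y_j$ has CDF $F(x_j,\cdot)$. A *fixed design* has deterministic contexts.
- **Scheme II (Random).** The pairs $(x_j,y_j)$ are independent, and $y_j$ has CDF $F(x_j,\cdot)$ given $x_j$. The contexts need not be identically distributed.

For a probability measure $\mathfrak m$ on $\mathbb R$, put $\Phi_j=\Phi(x_j,\cdot)$, $U_n=\sum_{j\le n}\int\Phi_j\Phi_j^\top d\mathfrak m$ and $\Sigma_n=\mathbb EU_n$. Define the seminorms

$$|u|_x:=\sup_t|u^\top\Phi(x,t)|,\qquad \|u\|_n^2:=\sum_{j=1}^n|u|_{x_j}^2,\qquad \|u\|_P^2:=\mathbb E\|u\|_n^2,$$

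where $u$ is held fixed in the expectation. Thus $|\theta-\theta_*|_x$ is the KS error at context $x$. For every $\mathfrak m$,

$$\|u\|_{U_n}\le\|u\|_n\qquad\text{and}\qquad \|u\|_{\Sigma_n}\le\|u\|_P. \tag{2}$$

## 3 Upper bounds on estimation error

We define the estimator in Section 3.1, bound its KS error in Section 3.2, and turn to Euclidean error in Section 3.3.

### 3.1 Minimum distance estimator

We test each direction $v\in\mathbb R^d$ at a threshold where its effect is nearly largest. Let $\tau_v(x)$ be the first rational $t$, in a fixed enumeration, with $|v^\top\Phi(x,t)|\ge|v|_x/2$. It exists by right-continuity. With the convention $0/0=0$, set

$$w_v(x):=\frac{|v|_x^2}{v^\top\Phi(x,\tau_v(x))},\qquad S_n(v,\theta):=\sum_{j=1}^nw_v(x_j)\Big[\mathbb 1\{y_j\le\tau_v(x_j)\}-\theta^\top\Phi(x_j,\tau_v(x_j))\Big].$$

For a finite symmetric set $V\subset\mathbb R^d$, define

$$\widehat\theta(V)\in\arg\min_{\theta\in\Delta_d}\ \max_{v\in V}\Big\{S_n(v,\theta)-\tfrac12\|v\|_n^2\Big\}, \tag{3}$$

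taking the minimizer of least Euclidean norm. We use two choices of $V$.

- Let $G_k$ be the set of points of $\Delta_d$ whose coordinates are multiples of $1/k$, and let $V_k=G_k-G_k$. Set $k_n=\lceil n/d\rceil$ if $d^2\le n$, and $k_n=\lceil n/\Psi(n,d)\rceil$ otherwise. Define $\widehat\theta^{\rm adv}:=\widehat\theta(V_{k_n})$.
- If $d^2\le n$, define $\widehat\theta^{\rm fix}:=\widehat\theta(V)$, where $V$ is a symmetric $1/4$-net of $\{v:\|v\|_n=1\}$ in the seminorm $\|\cdot\|_n$. Greedy selection among normalized rational vectors gives such a net, measurable in the contexts, with $|V|\le2\cdot9^d$. If $d^2>n$, define $\widehat\theta^{\rm fix}:=\widehat\theta^{\rm adv}$.

Neither estimator depends on $\mathfrak m$ or on the confidence level.

### 3.2 Self-normalized bounds in various settings

**Theorem 1 (KS bound in adversarial setting).** *Under Scheme I, for any $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $n\ge1$,*

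$$\|\widehat\theta^{\rm adv}-\theta_*\|_n\le41\sqrt{\Psi(n,d)}+6\sqrt{\log(1/\delta)}.$$

Problem (3) is a linear program that may have exponentially many constraints. If only the $U_n$-norm matters, a quadratic program suffices:

$$\widetilde\theta\in\arg\min_{\theta\in\Delta_d}\sum_{j=1}^n\big\|\mathbb 1\{y_j\le\cdot\}-\theta^\top\Phi_j\big\|_{L^2(\mathfrak m)}^2 .$$

**Proposition 2 (Self-normalized bound for constrained least squares).** *Under Scheme I, with probability at least $1-\delta$, simultaneously for all $n\ge1$,*

$$\|\widetilde\theta-\theta_*\|_{U_n}^2\le7\Psi(n,d)+\tfrac12\log(1/\delta).$$

Both results are proved in Appendix A. By (2), Theorem 1 controls the self-normalized error for all $\mathfrak m$ at once. The key point is that the deterministic grid $G_k$ approximates the simplex within $\sqrt{n/k}$ in $\|\cdot\|_n$ for *every* sequence of contexts. A union bound over the grid is therefore valid against any adversary.

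**Theorem 3 (KS bounds in fixed and random design settings).** *Fix $n\ge1$ and $\delta\in(0,1)$. For a fixed design, with probability at least $1-\delta$,*

$$\|\widehat\theta^{\rm fix}-\theta_*\|_n\le41\sqrt{\psi(n,d)}+6\sqrt{\log(1/\delta)}.$$

*Under Scheme II, with probability at least $1-\delta$,*

$$\|\widehat\theta^{\rm fix}-\theta_*\|_P\le C\sqrt{\psi(n,d)+\log(1/\delta)}.$$

The proof is in Appendix A.3. For identically distributed contexts, the mean squared KS error at a fresh context is thus $O((\psi(n,d)+\log(1/\delta))/n)$.

In comparison, Theorem 4 of ZMA controls the weaker $\Sigma_n$-norm. It requires an eigenvalue bound $\sigma_{\min}>0$ and $n\ge32d^2\sigma_{\min}^{-2}\log(d/\delta)$, and its squared error is of order $d\log(1/\delta)/\sigma_{\min}$.

### 3.3 Euclidean bounds

**Proposition 4 (Euclidean error).** *Let $1\le\mu\le n$ and suppose $\mu_{\min}(U_n)\ge\mu$ almost surely. Under Scheme I,*

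$$\mathbb E\|\widetilde\theta-\theta_*\|^2\le C\min\{1,\Gamma(n,\mu,d)/\mu\}.$$

*For a fixed design, the Euclidean projection $\theta^\sharp$ of the unconstrained least squares estimator onto $\Delta_d$ satisfies*

$$\mathbb E\|\theta^\sharp-\theta_*\|^2\le C\,\psi(\mu,d)/\mu.$$

The proof is in Appendix A.4.

## 4 Minimax lower bounds

An *instance* consists of $\mathcal X$, $\Phi$, $\mathfrak m$ and a rule for choosing contexts that does not depend on $\theta_*$. In the lower bounds, the estimator may know the instance.

**Theorem 5 (Self-normalized lower bound).** *For all $n\ge1$, $d\ge3$ and $\delta\in(0,1/8]$, there is an instance of Scheme I on which every estimator satisfies*

$$\sup_{\theta_*\in\Delta_d}\mathbb P\Big[\|\widehat\theta-\theta_*\|_{U_n}^2\ge c\min\{n,\ \Psi(n,d)+\log(1/\delta)\}\Big]\ge\delta.$$

*For $d\ge2$, the same statement holds for a fixed design with $\psi$ in place of $\Psi$.*

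Estimators in $\Delta_d$ have squared loss at most $n$, and fixed designs belong to Scheme II. By (2), Theorems 1 and 3 and Proposition 2 are therefore optimal jointly in $n$, $d$ and $\delta$.

Next, let $\mathfrak R_{\rm adv}(n,\mu,d)$ be the supremum of $\inf_{\widehat\theta}\sup_{\theta_*}\mathbb E\|\widehat\theta-\theta_*\|^2$ over instances with $\mu_{\min}(U_n)\ge\mu$ almost surely under every $\theta_*$. Define $\mathfrak R_{\rm fix}$ in the same way for fixed designs.

**Theorem 6 (Euclidean minimax rates).** *There is an absolute constant $C_0$ such that, for $d\ge3$, $\mu\ge1$ and $n\ge C_0\max\{d,\mu\}$,*

$$\mathfrak R_{\rm fix}(n,\mu,d)\asymp\frac{\psi(\mu,d)}{\mu},\qquad \mathfrak R_{\rm adv}(n,\mu,d)\asymp\min\Big\{1,\frac{\Gamma(n,\mu,d)}{\mu}\Big\}.$$

*In both lower bounds, a squared error of the stated order occurs with probability at least $1/4$.*

Theorems 5 and 6 are proved in Appendix B. Theorem 6 has three consequences.

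1. **Adaptivity can cost a polynomial factor.** At $n=d^2$ and $\mu=d$, the fixed design risk has order $\sqrt{\log d/d}$, while the adversarial risk is bounded away from zero.
2. **The Lai–Wei threshold binds every estimator.** For fixed $d\ge3$, the adversarial risk tends to zero if and only if $\mu/\log n\to\infty$.
3. **The rate $\sqrt{d/\mu}$ has a limited range.** Theorem 8 of ZMA states a fixed design lower bound $\min\{1,\sqrt{d/(1+\mu)}\}$ on the unsquared error. Read as a statement about designs with smallest eigenvalue $\mu$, it fails for $\log d\ll\mu\ll d^2$. Its proof rescales a packing of the simplex by a factor of order $d/\sqrt\mu$, and this factor must stay bounded.

The adversarial lower bound compares two explanations of the data. In the first, the last weight is zero and the other weights are drawn from a prior. In the second, the last weight is $b>0$. The adversary adjusts the last basis CDF so that the second explanation always equals the Bayes prediction under the first. The data then cannot distinguish them.

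The main work is to show that this design is well conditioned. We present the same sequence of features twice. The Bayes predictor makes substantial errors in the first pass and almost none in the second, so no single linear predictor can reproduce it.

## 5 Mismatched model

Now let $F$ be any measurable contextual CDF. For $\theta_*\in\Delta_d$, define

$$\mathcal E_n^2:=\sum_{j=1}^n\sup_t\big|F(x_j,t)-\theta_*^\top\Phi(x_j,t)\big|^2.$$

**Theorem 7 (KS bounds under mismatch).** *Theorem 1 and the fixed design part of Theorem 3 remain true with $8\mathcal E_n$ added to the right-hand side. The random design part remains true with $C(\mathbb E\mathcal E_n^2)^{1/2}$ added.*

Appendices A.2 and A.3 prove the results in this generality. A uniform mismatch of size $\epsilon$ costs at most $8\epsilon\sqrt n$ in the adversarial setting. The corresponding term in Theorem 10 of ZMA can have order $\epsilon n\sqrt{d/\lambda}$.

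## 6 Conclusion

We determined the minimax rates of finite-dimensional CDF regression in self-normalized, KS and Euclidean loss, and quantified the cost of adaptive contexts. Our adversarial lower bound does not cover $d=2$, and we have not treated infinite dictionaries. We also do not know whether a polynomial-time estimator attains the KS rates in all regimes.

## A Proofs of upper bounds

### A.1 Approximation by a grid

**Lemma 8.**

(a) *For $\theta\in\Delta_d$ and $k\ge1$, there is a random $\bar\theta\in G_k$ with $\mathbb E\bar\theta=\theta$, $\mathbb E\|\bar\theta-\theta\|^2\le1/k$, and $\mathbb E|\bar\theta-\theta|_x^2\le1/k$ for every $x$. Hence each $u\in\Delta_d-\Delta_d$ is the mean of a random $v\in V_k$ with $\mathbb E|v-u|_x^2\le4/k$ for every $x$.*

(b) *If $n\ge1$ is real and $\Psi(n,d)<n$, then $n/k_n\le\Psi(n,d)$ and $\log|G_{k_n}|\le4\Psi(n,d)$.*

*Proof.* (a) Draw indices $i_1,\dots,i_k$ independently from $\theta$, and let $\bar\theta$ be their frequency vector. The first two claims are immediate.

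Given the indices, draw independent $Y_l\sim\phi_{i_l}(x,\cdot)$, and let $\widehat F_k$ be their empirical CDF. Unconditionally, the $Y_l$ are i.i.d. with CDF $\theta^\top\Phi(x,\cdot)$. Massart's inequality gives $\mathbb P[\|\widehat F_k-\theta^\top\Phi(x,\cdot)\|_\infty^2>s]\le2e^{-2ks}$, so this squared distance has mean at most $1/k$. The conditional mean of $\widehat F_k$ given the indices is $\bar\theta^\top\Phi(x,\cdot)$. Jensen's inequality gives the third claim.

(b) The first inequality follows from the definition of $k=k_n$. For the second, use $|G_k|\le\binom{d+k}{k}$. If $d^2\le n$, then

$$\log|G_k|\le d\log(e(1+k/d))\le d\log(3en/d^2)\le3\Psi.$$

Otherwise put $\ell=\log(ed^2/n)$, so that $\ell<n$ and $\ell\le d^2/n$. Then $k\le2\sqrt{n/\ell}$ and $d/k\le d^2/n$. Hence $\log|G_k|\le k\log(e(1+d/k))\le2k\ell\le4\Psi$. ∎

When $\Psi(n,d)=n$, Theorems 1, 3 and 7 and Proposition 2 are trivial, because $|u|_x\le1$ on $\Delta_d-\Delta_d$. We exclude this case in their proofs. We also use $k(k+1)\le|G_k|^2$.

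### A.2 Proof of Theorem 1, with mismatch

Define

$$Z_n(v)=\sum_{j\le n}w_v(x_j)\big[\mathbb 1\{y_j\le\tau_v(x_j)\}-F(x_j,\tau_v(x_j))\big],\qquad \Lambda_v(u)=\sum_{j\le n}w_v(x_j)\,u^\top\Phi(x_j,\tau_v(x_j)).$$

Then $S_n(v,\theta)=S_n(v,\theta_*)+\Lambda_v(\theta_*-\theta)$ and $Z_n(-v)=-Z_n(v)$. Since $|w_v(x)|\le2|v|_x$, the definitions and Cauchy–Schwarz give

$$\Lambda_v(v)=\|v\|_n^2,\qquad|\Lambda_v(u)|\le2\|v\|_n\|u\|_n,\qquad|S_n(v,\theta_*)-Z_n(v)|\le2\|v\|_n\mathcal E_n. \tag{4}$$

By Hoeffding's lemma, $\exp(\eta Z_n(v)-\eta^2\|v\|_n^2/2)$ is a supermartingale for fixed $v$ and $\eta$. Take $\eta=1/4$ and apply Ville's maximal inequality with a union bound. With probability at least $1-\delta$, for all $n$, $k$ and $v\in V_k$,

$$|Z_n(v)|\le\tfrac18\|v\|_n^2+4L_k,\qquad L_k:=\log\frac{k(k+1)|V_k|}{\delta}\le4\log|G_k|+\log\frac1\delta.$$

Work on this event. Fix $n$, and put $k=k_n$, $B=4L_k+8\mathcal E_n^2$ and $u=\theta_*-\widehat\theta^{\rm adv}$. By (4),

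$$|S_n(v,\theta_*)|\le\tfrac14\|v\|_n^2+B\qquad\text{for all }v\in V_k.$$

The criterion in (3) is therefore at most $B$ at $\theta_*$, and hence also at $\widehat\theta^{\rm adv}$. It follows that

$$\Lambda_v(u)\le\tfrac34\|v\|_n^2+2B\qquad\text{for all }v\in V_k.$$

Lemma 8(a) provides $v\in V_k$ with $\|u-v\|_n\le\varepsilon:=2\sqrt{n/k}$. For this $v$, (4) gives $\Lambda_v(u)\ge\|v\|_n^2-2\varepsilon\|v\|_n$. Thus $\|v\|_n^2\le8\varepsilon\|v\|_n+8B$, and

$$\|u\|_n\le9\varepsilon+\sqrt{8B}\le18\sqrt{n/k}+\sqrt{32L_k}+8\mathcal E_n.$$

By Lemma 8(b), this is at most $41\sqrt\Psi+6\sqrt{\log(1/\delta)}+8\mathcal E_n$. ∎

### A.3 Proof of Theorem 3, with mismatch

**Fixed design.** If $d^2>n$, then $\psi=\Psi$ and Appendix A.2 applies. Otherwise $\psi=d$, and the net $V$ is deterministic. By Hoeffding's inequality, with probability at least $1-\delta$,

$$\max_{v\in V}|Z_n(v)|\le z:=\sqrt{2\log(2\cdot9^d/\delta)}.$$

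The offset in (3) is constant on $V$. For $u=\theta_*-\widehat\theta^{\rm fix}$, comparison with $\theta_*$ therefore gives $\Lambda_v(u)\le2z+4\mathcal E_n$ for all $v\in V$.

If $\|u\|_n>0$, choose $v\in V$ within $1/4$ of $u/\|u\|_n$. Then $\Lambda_v(u)\ge\|u\|_n/2$ by (4), so

$$\|u\|_n\le4z+8\mathcal E_n\le10\sqrt d+6\sqrt{\log(1/\delta)}+8\mathcal E_n.$$

**Random design.** We need to compare the empirical and population seminorms.

**Lemma 9.** *Under Scheme II, with probability at least $1-\delta$, every $u\in\Delta_d-\Delta_d$ satisfies*

$$\|u\|_P\le3\|u\|_n+C\sqrt{\psi(n,d)+\log(1/\delta)}.$$

*Proof.* A variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Let $V\subset\Delta_d-\Delta_d$ be finite and deterministic, and put $L=\log(2|V|/\delta)$. By Markov's inequality, with probability at least $1-\delta$,

$$\tfrac12\|v\|_P^2-L\le\|v\|_n^2\le2\|v\|_P^2+L\qquad\text{for all }v\in V. \tag{5}$$

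If $d^2>n$, take $V=V_{k_n}$ and average over the random $v$ of Lemma 8(a):

$$\|u\|_P^2\le\mathbb E_v\|v\|_P^2\le2\mathbb E_v\|v\|_n^2+2L\le4\|u\|_n^2+16n/k_n+2L.$$

Lemma 8(b) finishes this case.

If $d^2\le n$, put $r^2=10\log(2\cdot21^d/\delta)$ and $\mathcal K=\{u\in\Delta_d-\Delta_d:\|u\|_P\le r\}$. This set is compact, convex and symmetric. A volume argument in its span gives $V\subset\mathcal K$ with $|V|\le21^d$ and $\mathcal K\subset V+\mathcal K/10$.

On the event (5), $M=\max_{u\in\mathcal K}\|u\|_n$ satisfies $M\le\sqrt{2.1}\,r+M/10$, so $M\le2r$. Let $u\in\mathcal K$ have $\|u\|_P=r$, and choose $v\in V$ with $u-v\in\mathcal K/10$. Then $\|v\|_P\ge0.9r$, so $\|v\|_n\ge0.55r$ and

$$\|u\|_n\ge0.55r-M/10\ge r/3.$$

Scaling toward the origin gives $\|u\|_P\le\max\{r,3\|u\|_n\}$ throughout $\Delta_d-\Delta_d$. ∎

Conditionally on the contexts, Scheme II is a fixed design. The argument for (5) also gives $\mathcal E_n^2\le2\mathbb E\mathcal E_n^2+\log(1/\delta)$ with probability at least $1-\delta$. Apply this, Lemma 9 and the fixed design bound, each at level $\delta/3$. This completes the proofs of Theorems 3 and 7. ∎

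### A.4 Proofs of Propositions 2 and 4

Let $W_n=\sum_{j\le n}\int(\mathbb 1\{y_j\le\cdot\}-\theta_*^\top\Phi_j)\Phi_j\,d\mathfrak m$ and $u=\widetilde\theta-\theta_*$. First-order optimality gives

$$\|u\|_{U_n}^2\le\langle W_n,u\rangle. \tag{6}$$

As a function of $y_j$, the $j$th increment of $\langle W_n,v\rangle$ ranges over an interval of length at most $\int|v^\top\Phi_j|\,d\mathfrak m$. By Hoeffding's lemma and Cauchy–Schwarz,

$$\exp\big(\langle W_n,v\rangle-\|v\|_{U_n}^2/8\big)\quad\text{is a supermartingale.} \tag{7}$$

**Proposition 2.** Apply (7) with $v=4(a-\theta_*)$. With probability at least $1-\delta$, for all $n$, $k$ and $a\in G_k$,

$$\langle W_n,a-\theta_*\rangle\le\tfrac12\|a-\theta_*\|_{U_n}^2+\tfrac14\log(|G_k|^3/\delta).$$

Average over the random grid point with mean $\widetilde\theta$ from Lemma 8(a). The left side becomes $\langle W_n,u\rangle$, and $\mathbb E_a\|a-\theta_*\|_{U_n}^2\le\|u\|_{U_n}^2+n/k$. Together with (6), this gives

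$$\|u\|_{U_n}^2\le n/k+\tfrac12\log(|G_k|^3/\delta).$$

Take $k=k_n$ and apply Lemma 8(b). ∎

**Proposition 4.** The proof of ZMA's Theorem 1 shows that, for fixed $\lambda>0$, with probability at least $1-\delta$,

$$\|W_n\|_{(U_n+\lambda I)^{-1}}^2\le d\log(1+n/\lambda)+2\log(1/\delta).$$

Take $\lambda=\mu$. Since $U_n+\mu I\preceq2U_n$, inequality (6) gives $\|u\|_{U_n}^2\le2d\log(1+n/\mu)+4\log(1/\delta)$. Integrating this tail bound and that of Proposition 2 yields $\mu\,\mathbb E\|u\|^2\le C\Gamma(n,\mu,d)$. Also $\|u\|^2\le2$, which proves the first claim.

For a fixed design, the unconstrained estimator is $\theta_*+\zeta$ with $\zeta=U_n^{-1}W_n$. By (7), $\mathbb Ee^{\langle\mu\zeta,v\rangle}\le e^{\mu\|v\|^2/8}$ for all $v$. In particular, $\mathbb E\|\zeta\|^2\le d/(4\mu)$.

The projection error $u=\theta^\sharp-\theta_*$ satisfies $\|u\|\le\|\zeta\|$ and $\mu\|u\|^2\le\langle\mu\zeta,u\rangle$. The proof of Proposition 2 now applies with $(W_n,U_n,n)$ replaced by $(\mu\zeta,\mu I,\mu)$, using the Euclidean part of Lemma 8(a). It gives $\mu\,\mathbb E\|u\|^2\le C\Psi(\mu,d)$, a bound that is trivial when $\Psi(\mu,d)=\mu$. Take the smaller of the two bounds. ∎

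## B Proofs of minimax lower bounds

All our instances use $\mathcal X=[-1,1]^d$ and the uniform measure $\mathfrak m$ on $[0,1]$. The CDF $\phi_i(x,\cdot)$ puts mass $(1+x(i))/2$ at $0$ and the rest at $1$, where $x(i)$ is the $i$th coordinate of $x$. The sign $\xi_j=1-2y_j$ then has conditional mean $\theta_*^\top x_j$, and

$$4\|u\|_{U_n}^2=\sum_{j\le n}(\mathbf 1^\top u+x_j^\top u)^2. \tag{8}$$

If $Q,Q'$ are laws of signs with means $r,r'\in[-1/2,1/2]$, then

$$\mathrm{KL}(Q\|Q')\le\chi^2(Q\|Q')\le\tfrac43(r-r')^2,\qquad\sum_\xi\sqrt{Q(\xi)Q'(\xi)}\le e^{-(r-r')^2/8}. \tag{9}$$

The last inequality holds because the sum is at most $\sqrt{1-\mathrm{TV}(Q,Q')^2}$.

We use the following *testing bound*. If $M\ge2$ laws have pairwise KL divergences at most $\frac14\log M$, then every test errs with probability at least $1/4$ under one of them. This follows from Fano's inequality for $M\ge4$ and from Pinsker's inequality for $M\le3$.

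### B.1 Designs and packings

**Lemma 10.** *There are absolute constants $C_1$ and $\kappa\in(0,0.1]$ with the following property. If $N\ge C_1m$, there exist $z_1,\dots,z_N\in\{\pm1/2\}^m$ such that*

$$\frac N2\Big(s^2+\frac{\|g\|^2}4\Big)\le\sum_{j\in I}(s+z_j^\top g)^2\le2N\Big(s^2+\frac{\|g\|^2}4\Big) \tag{10}$$

*for all $s\in\mathbb R$, $g\in\mathbb R^m$ and $I\subset\{1,\dots,N\}$ with $|I|\ge(1-\kappa)N$.*

*Proof.* Draw an $N\times(m+1)$ matrix of independent signs. By Vershynin (2018, Theorem 4.6.1), with probability at least $1-2e^{-t^2}$, all singular values of the submatrix with rows $I$ lie within $C'(\sqrt{m+1}+t)$ of $\sqrt{|I|}$. Here $C'$ is absolute.

Take $t=\sqrt N/(10C')$, and take $C_1$ large enough that $t^2\ge m+1$. The singular values then lie in $[\sqrt{N/2},\sqrt{2N}]$. For small $\kappa$, there are at most $(e/\kappa)^{\kappa N}\le e^{t^2/2}$ sets $I$. Since $2e^{-t^2/2}<1$, some matrix works for all of them. Multiply each row by its first entry, and write the result as $(1,2z_j^\top)$. ∎

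**Lemma 11.** *Let $m\ge2$, $1\le\nu\le N$, $\Gamma=\Gamma(N,\nu,m)$ and $o=\mathbf 1/m$. There is a finite $\mathcal A\subset\Delta_m$ such that, for distinct $a,a'\in\mathcal A$,*

$$\log|\mathcal A|\ge\frac\Gamma{80},\qquad\|a-a'\|^2\ge\frac\Gamma{36N},\qquad\|a-o\|^2\le\min\Big\{1,\frac\Gamma\nu\Big\}.$$

*Proof.* **Case $m^2\le N$.** Put $\rho^{-2}=\max\{m^2,\nu\}$, $t=N\rho^2\ge1$ and $p=\lfloor m/2\rfloor\ge m/3$. Then $\Gamma=m\log(et)$.

Consider the points $o+(\beta,-\beta)$ for $\beta\in[-\rho,\rho]^p$, padding with a zero if $m$ is odd. They lie in $\Delta_m$, at squared distance at most $m\rho^2\le\min\{1,\Gamma/\nu\}$ from $o$. Let $\mathcal A$ be a maximal $\varepsilon$-separated subset, where $\varepsilon^2=\Gamma/(36N)$.

The corresponding balls of radius $\varepsilon/\sqrt2$ cover the cube, and each has volume at most $(\pi e\varepsilon^2/p)^{p/2}$. Since $\log(et)\le2\sqrt t$,

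$$|\mathcal A|\ge\Big(\frac{4\rho^2p}{\pi e\varepsilon^2}\Big)^{p/2}\ge\Big(\frac{5t}{\log(et)}\Big)^{p/2}\ge(et)^{p/4}\ge e^{\Gamma/12}.$$

**Case $m^2>N$.** Put $\ell=\log(em^2/N)$, so that $\Gamma=\min\{N,\sqrt{N\ell}\}$. Let $k=\max\{1,\lfloor N/(2\Gamma)\rfloor\}$ and $q=\lfloor m/k\rfloor$. Then

$$N/(4\Gamma)\le k\le N/\Gamma\le\sqrt N\qquad\text{and}\qquad q\ge2.$$

A Hamming ball of radius $k/8$ in $\{1,\dots,q\}^k$ has at most $2^{0.55k}q^{k/8}$ points. Greedy selection thus gives at least $q^{k/4}$ words at pairwise distance greater than $k/8$.

Take $k$ disjoint blocks of $q$ coordinates. Map each word to the vector $a$ with mass $1/k$ at the selected coordinate of each block, and let $\mathcal A$ consist of the points $(a+o)/2$. Their squared distance from $o$ is at most $1/(4k)\le\Gamma/N\le\min\{1,\Gamma/\nu\}$. Their squared separation is at least $1/(16k)\ge\Gamma/(16N)$.

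Finally, $q+1\ge m/\sqrt N$ gives $\ell\le\log(e(q+1)^2)\le5\log q$. Hence $\log|\mathcal A|\ge k\ell/20\ge N\ell/(80\Gamma)\ge\Gamma/80$. ∎

### B.2 An adversary that imitates the Bayes predictor

Set $K=\max\{10^4,40/\kappa\}$.

**Proposition 12.** *Let $m=d-1\ge2$, $N=\lfloor n/3\rfloor\ge C_1d$, $o=\mathbf 1/m$ and $b\in(0,1]$. Let $\mathcal A\subset\Delta_m$ be finite, with $H=\log|\mathcal A|$. Suppose that, for distinct $a,a'\in\mathcal A$,*

$$H\ge K,\qquad N\|a-a'\|^2\ge KH,\qquad K\|a-o\|^2\le b^2,\qquad K\mu\le\min\{N,H/b^2\}.$$

*Then there is an adversary with $\mu_{\min}(U_n)\ge\mu$ on every path, against which every estimator satisfies*

$$\sup_{\theta_*\in\Delta_d}\mathbb P\big[\|\widehat\theta-\theta_*\|\ge b/2\big]\ge1/4.$$

*Proof.* **Construction.** Take $z_1,\dots,z_N$ from Lemma 10 and set $z_{N+j}=z_j$. Let $\pi_0$ be uniform on $\mathcal A$. In round $j\le2N$, the adversary computes

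$$h_j=\sum_{a\in\mathcal A}\pi_{j-1}(a)\,z_j^\top(a-o).$$

Call the round *active* if $|h_j|\le b/2$, and let $\chi_j$ be the indicator of this event. In an active round, set

$$x_j=\Big(z_j,\ z_j^\top o+\frac{h_j}b\Big)\in[-1,1]^d,\qquad\pi_j(a)=\pi_{j-1}(a)\frac{1+\xi_jz_j^\top a}{1+\xi_j(z_j^\top o+h_j)}.$$

In an inactive round, set $x_j=0$ and $\pi_j=\pi_{j-1}$.

Let $\mathcal G=\{\mu_{\min}(U_{2N})\ge\mu\}$. On $\mathcal G$, all remaining contexts are $0$. Off $\mathcal G$, the remaining $n-2N\ge N$ contexts are the vectors of Lemma 10 in dimension $d$. By (8) and (10), these give $U_n\succeq(N/32)I\succeq\mu I$. The eigenvalue constraint thus holds on every path.

**Indistinguishability.** Let $\overline{\mathbb P}$ be the joint law obtained by drawing $a\sim\pi_0$ and taking $\theta_*=(a,0)$. Under this law, $\pi_j$ is the posterior of $a$. Let $\mathbb P_\circ$ be the law of the data under $\theta_*=((1-b)o,b)$.

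For $j\le2N$, the mean of $\xi_j$ given past data is $\chi_j(z_j^\top o+h_j)$ under both laws. On $\mathcal G$, all later signs are fair under both. The two laws of the data therefore agree on $\mathcal G$. Writing $\widehat\theta_d$ for the last coordinate of the estimator, we get

$$\overline{\mathbb P}[\widehat\theta_d\ge b/2]+\mathbb P_\circ[\widehat\theta_d<b/2]\ge\overline{\mathbb P}[\mathcal G].$$

It remains to prove $\overline{\mathbb P}[\mathcal G]\ge1/2$. We work under $\overline{\mathbb P}$, and put $f_j=z_j^\top(a-o)$ and $D_j=\chi_j(f_j-h_j)$.

**Step 1: few rounds are inactive.** Since $h_j$ is a conditional mean of $f_j$, Jensen's inequality and (10) give

$$\mathbb E\sum_{j\le2N}h_j^2\le\mathbb E\sum_{j\le2N}f_j^2\le Nb^2/K.$$

The expected number of inactive rounds is thus at most $4N/K$. Let $\mathcal G_1$ be the event that at most $\kappa N$ rounds are inactive. It fails with probability at most $4/(\kappa K)\le0.1$. On $\mathcal G_1$, inequality (10) applies to the active rounds of each pass.

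**Step 2: the posterior concentrates.** Condition on $a$ and fix $a'\ne a$. Applying the second bound of (9) round by round gives

$$\mathbb E\bigg[\sqrt{\frac{\pi_N(a')}{\pi_N(a)}}\exp\Big(\frac18\sum_{j\le N}\chi_j\big(z_j^\top(a-a')\big)^2\Big)\ \bigg|\ a\bigg]\le1.$$

On $\mathcal G_1$, the exponent is at least $N\|a-a'\|^2/64\ge2H$. Hence

$$\mathbb E\Big[\mathbb 1_{\mathcal G_1}\sum_{a'\ne a}\sqrt{\pi_N(a')/\pi_N(a)}\Big]\le e^{-H}.$$

Outside a further event of probability at most $e^{-H}\le0.1$, the sum is at most $1$. This implies $\pi_N(a)\ge1/2$.

**Step 3: prediction errors occur mainly in the first pass.** The ratio $\pi_j(a)/\pi_{j-1}(a)$ is the likelihood ratio of the true law of $\xi_j$ to its Bayes predictive law. By the $\chi^2$ bound and the second bound in (9), respectively, the variables

$$\frac{\pi_N(a)}{\pi_0(a)}\exp\Big(-\frac43\sum_{j\le N}D_j^2\Big)\qquad\text{and}\qquad\sqrt{\frac{\pi_N(a)}{\pi_{2N}(a)}}\exp\Big(\frac18\sum_{N<j\le2N}D_j^2\Big)$$

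each have mean at most $1$. Both are at most $10$ outside an event of probability at most $0.2$. Using $\pi_0(a)=e^{-H}$, $\pi_N(a)\ge1/2$ and $\pi_{2N}(a)\le1$, we obtain

$$\sum_{j\le N}D_j^2\ge\tfrac34(H-\log20)\ge\frac H2,\qquad\sum_{N<j\le2N}D_j^2\le8\log(10\sqrt2)\le25. \tag{11}$$

Thus $\mathcal G_1$ and (11) hold together with probability at least $0.6$. The last two steps show deterministically that they imply $\mathcal G$.

**Step 4: the predictions are far from linear.** Put $q_j=\mathbf 1+z_j$. Since $\mathbf 1^\top(a-o)=0$, we have $f_j=q_j^\top(a-o)$. For any $g\in\mathbb R^m$, define

$$R(g)^2=\sum_{j\le2N}\chi_j(h_j-q_j^\top g)^2.$$

Consider the sequence $q_j^\top g-f_j=q_j^\top(g-a+o)$. By (11), its Euclidean norm over the active rounds of the second pass is at most $R(g)+5$. By (10), its norm over the active rounds of the first pass is at most twice that.

The triangle inequality in the first pass now gives $\sqrt{H/2}\le3R(g)+10$. Since $H\ge10^4$,

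$$R(g)\ge\sqrt H/5\qquad\text{for every }g\in\mathbb R^m. \tag{12}$$

**Step 5: the design is well conditioned.** For $u=(u',s)\in\mathbb R^m\times\mathbb R$, put $g=u'+so$. In an active round, $\mathbf 1^\top u+x_j^\top u=q_j^\top g+sh_j/b$. By (8),

$$A^2:=\sum_{j\le2N}\chi_j(q_j^\top g+sh_j/b)^2\le4\|u\|_{U_{2N}}^2.$$

Inequality (12) gives $|s|\le5bA/\sqrt H$. In the active rounds of the first pass, (10) and $|h_j|\le b/2$ give

$$\sqrt{N/8}\,\|g\|\le A+|s|\sqrt N/2.$$

Consequently,

$$\|u\|\le\|g\|+2|s|\le\Big(\frac3{\sqrt N}+\frac{20b}{\sqrt H}\Big)A\le\frac{23A}{\sqrt{K\mu}}.$$

So $\|u\|_{U_{2N}}^2\ge K\mu\|u\|^2/2116\ge\mu\|u\|^2$ for all $u$, which is the event $\mathcal G$. ∎

### B.3 Proof of Theorem 6

Proposition 4 gives the upper bounds. For the lower bounds, take $C_0$ sufficiently large.

**Fixed design.** Take $n$ vectors $z_j$ from Lemma 10 in dimension $d$, and set $x_j=\sigma z_j$ with $\sigma^2=32\mu/n\le1$. By (8) and (10), $U_n\succeq\mu I$. By (9) and (10), the KL divergence between the data laws under $a$ and $a'$ is at most $22\mu\|a-a'\|^2$.

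Apply Lemma 11 with $(N,\nu,m)=(\mu,\mu,d)$, and contract the set toward $o$ by the factor $1/200$. Writing $\psi=\psi(\mu,d)$, the pairwise divergences are at most

$$88\psi/200^2\le\psi/320\le\tfrac14\log|\mathcal A|.$$

The squared separation is at least $c\psi/\mu$, so the testing bound proves the claim.

**Adversarial design.** Put

$$N=\lfloor n/3\rfloor,\qquad m=d-1,\qquad\eta=\frac1{36K^2},\qquad\nu=\frac{2K\mu}\eta,\qquad\Gamma'=\Gamma(N,\nu,m).$$

Then $\nu\le N$ and $\Gamma'\asymp\Gamma(n,\mu,d)$. If $\eta\Gamma'<2K$, the target rate is at most $C/\mu$, and the fixed design bound suffices.

Otherwise, take the set of Lemma 11, contract it toward $o$ by the factor $K^{-1/2}$, and keep $\lfloor e^{\eta\Gamma'}\rfloor$ points. Set $b^2=\min\{1,\Gamma'/\nu\}$. Then $K\le\eta\Gamma'/2\le H\le\eta\Gamma'$ and $N\ge\nu\ge K\mu$. Moreover,

$$N\|a-a'\|^2\ge\frac{\Gamma'}{36K}\ge KH,\qquad K\|a-o\|^2\le b^2,\qquad\frac H{b^2}\ge\frac{\eta\nu}2=K\mu.$$

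Proposition 12 applies, and $b^2\asymp\min\{1,\Gamma(n,\mu,d)/\mu\}$. ∎

### B.4 Proof of Theorem 5

The instance may depend on $\delta$, so it suffices to prove the confidence term and the dimension term separately.

**Confidence term.** Use the constant context $(1/2,-1/2,0,\dots,0)$ and the parameters $\theta^\pm=(1/2\pm s,1/2\mp s,0,\dots,0)$, where

$$ns^2=\min\Big\{\frac n4,\ \frac3{16}\log\frac1{4\delta}\Big\}.$$

Their squared $U_n$-distance is $ns^2$. By (9), their KL divergence is at most $\log(1/(4\delta))$. The Bretagnolle–Huber inequality says that every test errs with probability at least $e^{-\mathrm{KL}}/4\ge\delta$ under one of them.

This proves the lower bound $c\min\{n,\log(1/\delta)\}$. It also settles every case in which the dimension term is bounded by an absolute constant.

**Fixed design.** We may now assume $n\ge500$. Write $\psi=\psi(n,d)$. Apply Lemma 11 with $(N,\nu,m)=(n,n,d)$, keep $M=\lceil e^{\psi/80}\rceil$ points, and contract them toward $o$ by the factor $1/200$. Since $\psi\le n$, we have $n\ge72\log M$.

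Under this condition, the Johnson–Lindenstrauss theorem for sign matrices (Achlioptas, 2003, Theorem 1.1, with $\epsilon=1/2$ and $\beta=1$) gives $x_1,\dots,x_n\in\{\pm1/2\}^d$ such that

$$\frac n8\|a-a'\|^2\le\sum_j\big(x_j^\top(a-a')\big)^2\le\frac{3n}8\|a-a'\|^2$$

for all retained pairs. By (9), the pairwise KL divergences are at most $2\psi/200^2\le\frac14\log M$. By (8), the squared $U_n$-separation is at least $c\psi$. The testing bound applies.

**Adversarial design.** If $n<C_0d^2$, then $\Psi\le\log(eC_0)\,\psi$, and the fixed design bound suffices.

Otherwise set $\mu=\Psi(n,d)/C_0$. We may assume $\mu\ge1$, and then $n\ge C_0\max\{d,\mu\}$. With $t=en/d^2$, we have $en/\mu\ge t/\log t\ge\sqrt t$. Hence $\Gamma(n,\mu,d)\ge\Psi(n,d)/2\ge\mu$.

Theorem 6 therefore gives an instance on which every estimator has $\|\widehat\theta-\theta_*\|^2\ge c$ with probability at least $1/4$, for some $\theta_*$. On that event,

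$$\|\widehat\theta-\theta_*\|_{U_n}^2\ge c\mu=c\,\Psi(n,d)/C_0.\qquad∎$$
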